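# Perfect Lattices: Almost All Reach the Minkowski–Hlawka Bound up to a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Every locally densest lattice sphere packing is *perfect*: its shortest vectors determine its metric. Some perfect lattices in dimension $d$ have density as small as $d^{-d/2}e^{O(d)}$. Andreanov and Scardicchio (2012) left open whether the density of a *typical* perfect lattice decays exponentially or superexponentially. We prove that it decays exponentially. For large $d$ and every $t\le(\log d)^{-C}$, at most a fraction $t^{d/2}$ of the similarity classes of perfect lattices have density at most $t\,2^{-d}$. The same holds for extreme (locally densest) and for eutactic lattices. A similar bound holds under the stationary law of the simple random walk on the Voronoi graph. In the terminology of Kumar (2025), we treat the shortest vectors as feedback given to an oblivious learner. We show that, whatever this feedback is, nearly all lattices consistent with it are dense.

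## 1 Introduction

Finding the densest lattice packing of spheres is a non-convex problem with very many local optima. Voronoi (1908) showed that they all belong to a finite list of perfect lattices, which can be enumerated by exploring a graph. In dimension 9 there are already 2,237,251,040 perfect lattices, of which 7,338,582 are local optima (Dutour Sikirić and van Woerden, 2025). In higher dimensions the list is sampled instead, so one wants to know how good a typical entry is.

There are two benchmarks. The root lattice $A_d$ is a local optimum of density $d^{-d/2}e^{O(d)}$. The Minkowski–Hlawka theorem gives lattices of density at least $2^{-d}$. Andreanov and Scardicchio (2012) sampled perfect lattices up to dimension 19 and could not decide between two laws for the typical density. One is exponential, about $2^{-0.84d}$. The other is superexponential, $d^{-ad}$ with $a\approx0.06$.

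In this work we exclude the superexponential law for every $a>0$, for the uniform and simple random walk ensembles. Our terminology comes from the feedback model of Kumar (2025). There, a teacher identifies a positive semidefinite matrix up to scale by listing pairs of vectors of equal length. An *oblivious learner* then picks at random among the hypotheses consistent with the list. The shortest vectors of a perfect lattice form such a list, so a random perfect lattice can be generated in two steps:

- A teacher announces the set $S$ of shortest vectors.
- An oblivious learner picks a random lattice whose set of shortest vectors is exactly $S$.

The distribution of $S$ is unknown, and we never need it. Perfection and local optimality are certified by $S$ alone, so it is enough to study the second step. Our contributions are:

I. For every spanning set $S$, the learner's lattice has density $\Omega(2^{-d}/\log^5d)$ with overwhelming probability (see Section 4).

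II. The same bound holds for mass-weighted ensembles, including the stationary law of the simple random walk on the Voronoi graph (see Section 5.1).

III. Dense lattices have at most $(\log d)^{O(d)}$ automorphisms. This transfers the result to the uniform distribution on similarity classes (see Section 5.2).

Table 1 summarizes the bounds.

| Ensemble | Lower bound on typical density | Probability of density $\le t\,2^{-d}$ |
|---|---|---|
| Any (classical, by Hadamard's inequality) | $d^{-d/2}e^{O(d)}$ | — |
| Prescribed shortest vectors | $c\,2^{-d}/\log^5d$ | $\le(2^{14}t)^{d-1}$ |
| Mass-weighted or simple random walk | $c\,2^{-d}/\log^5d$ | $\le(2^{14}t)^{d-1}$ |
| Uniform on classes | $2^{-d}/\log^Cd$ | $\le t^{d/2}$ |

*Table 1: Each tail bound applies below the threshold in the middle column. The constants $c,C>0$ are absolute.*

## 2 Related Work

**Counting perfect lattices.** Bacher (2018) gave upper and lower bounds on their number, and van Woerden (2020) improved the upper bound to $e^{O(d^2\log d)}$. The closest rigorous work is that of Moshchevitin (2026a). Starting from Voronoi's first perfect form, he obtains $\exp(\frac12d^2\log d-O(d^2))$ extreme forms. Moshchevitin (2026b) proves the same bound for perfect forms that are not eutactic. Our Theorem 1, applied to $A_d$, returns the first of these counts, which we do not claim as new. The published upper and lower bounds differ by a factor $e^{\Theta(d^2\log d)}$, so we compare sparse and dense lattices directly.

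**Typical and record densities.** The question comes from the simulations of Andreanov and Scardicchio (2012), continued for extreme lattices by Andreanov, Scardicchio and Torquato (2016). We know of no earlier proof that the typical density is at least $c^d$ for any $c>0$. Existence results give $\Omega(d^22^{-d})$ (Klartag, 2025) and a further factor $\log\log d$ (Gargava, Gröbner and Simkin, 2026). By our theorem, almost every local optimum has density at least $d^{-2-o(1)}$ times these bounds.

**Feedback and tools.** We take from Kumar (2025), who also uses equal-length pairs as a certificate, the language of feedback, oblivious learners and version spaces. For lattices, the spanning criterion behind this certificate is classical (Martinet, 2003). Averaging over lattices of prime index goes back to Rogers (1947). We also use Gaussian sums (Banaszczyk, 1993), saddle-point counting in the spirit of Mazo and Odlyzko (1990), and one step of the canonical filtration (Grayson, 1984). The deepest input is the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024). The final double count is an instance of the switching method of combinatorics.

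## 3 Problem Setup

Throughout, $d\ge3$ and logarithms are natural. The letter $L$ denotes a full-rank lattice in $\mathbb R^d$ whose shortest nonzero vectors have length 1. We write $\operatorname{Min}(L)$ for the set of these vectors and $\operatorname{Aut}(L)$ for the group of linear isometries of $L$. Let $V_d$ be the volume of the unit ball. The packing density is
$$\Delta(L)=2^{-d}\nu(L),\qquad\text{where}\quad \nu(L)=V_d/\operatorname{covol}(L).$$
Thus the Minkowski–Hlawka bound corresponds to $\nu$ of order one. Further notation is in Appendix A.

**Definition 1 (Perfect, eutactic, extreme).** The lattice $L$ is *perfect* if the matrices $xx^\top$, $x\in\operatorname{Min}(L)$, span the symmetric matrices. It is *eutactic* if $I$ is a combination of these matrices with all coefficients positive. It is *extreme* if it is a local maximum of the packing density.

A lattice is extreme exactly when it is perfect and eutactic (Voronoi, 1908). Each of the three families has finitely many similarity classes (Voronoi, 1908; Ash, 1977). In each of them, $\operatorname{Min}(L)$ spans $\mathbb R^d$.

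**Definition 2 (Feedback and version space).** A *feedback set* is a set $S$ that spans $\mathbb R^d$ and equals $\operatorname{Min}(L)$ for some $L$. Its *version space* is
$$\mathsf{VS}(S)=\{L:\operatorname{Min}(L)=S\}.$$
The *oblivious learner* returns a uniformly random member of $\mathsf{VS}(S)$.

Members of $\mathsf{VS}(S)$ are counted as subsets of $\mathbb R^d$. They all contain the lattice generated by $S$, with bounded index because $\Delta\le1$. So the version space is finite.

**Lemma 1 (The feedback is a certificate).** *A lattice $L\in\mathsf{VS}(S)$ is perfect if and only if the equalities $x^\top\Phi x=y^\top\Phi y$, for $x,y\in S$, force a positive semidefinite $\Phi$ to be a multiple of $I$. If one member of $\mathsf{VS}(S)$ is perfect, eutactic or extreme, then so is every member.*

*Proof.* If the common value is $c$, then $\Phi-cI$ is orthogonal to every $xx^\top$, so it vanishes when $L$ is perfect. Otherwise some symmetric $A\ne0$ is orthogonal to every $xx^\top$. Then $I+\varepsilon A$ is a non-scalar positive definite solution for small $\varepsilon>0$. The last assertion follows from Definition 1 and Voronoi's criterion. ∎

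## 4 Density with Fixed Feedback

Put
$$\tau=10(\log d+2),\qquad q_0=100\,\tau^4\log d,\qquad t_0=\frac1{2^{10}q_0}=\Theta(\log^{-5}d).$$
We first show that a sparse member of a version space can be enlarged in many ways. This must hold for every such lattice, because we do not know what a typical one looks like.

**Proposition 1 (Consistent enlargements).** *Let $S$ be a feedback set and $L\in\mathsf{VS}(S)$. Let $q\ge q_0$ be a prime with $512\,q\,\nu(L)\le1$. Then at least $q^{d-1}/2$ members of $\mathsf{VS}(S)$ contain $L$ with index $q$.*

*Proof Outline.* The candidates correspond to lines in $L/qL$. A line fails exactly when it is spanned by a vector of length at most $q$. The volume heuristic predicts $\nu(L)q^d$ such vectors, which would suffice. A dense sublattice can create many more. We therefore split $L$ into a sublattice on whose cosets the heuristic is a valid upper bound, and a quotient with few short vectors. The excess vectors then occupy few residue classes. The full proof is in Appendix B.

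**Theorem 1 (Oblivious learner).** *For every feedback set $S$ and every $0<t\le t_0$,*
$$\bigl|\{L\in\mathsf{VS}(S):\nu(L)\le t\}\bigr|\le(2^{14}t)^{d-1}\,|\mathsf{VS}(S)|.$$

*Proof.* Let $\mathcal B$ be the set on the left, and let $M$ be the lattice generated by $S$. Put $T=1/(2^{10}t)\ge q_0$, and let $P$ be the set of primes in $(T,2T]$. For integers $n\ge2$ there are at least $n/(3\log 2n)$ primes in $(n,2n]$. Since $T\ge q_0>10^6$, this gives $|P|\ge\sqrt T\ge\log d$.

Write $m_q(L)$ for the largest power of $q$ dividing $[L:M]$. Hadamard's inequality gives $\operatorname{covol}(M)\le1$. So for $L\in\mathcal B$,
$$\prod_{q\in P}m_q(L)\le[L:M]\le\frac{\nu(L)}{V_d}\le d^{d/2}.$$
At most $\frac12\log d$ primes in $P$ can therefore have $m_q(L)>e^d$.

We count the triples $(L,q,L')$ with
$$L\in\mathcal B,\quad q\in P,\quad m_q(L)\le e^d,\quad L\subset L'\in\mathsf{VS}(S),\quad[L':L]=q.$$
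Since $512\,q\,\nu(L)\le2^{10}Tt=1$, Proposition 1 gives at least $|\mathcal B|\cdot\frac{|P|}2\cdot\frac{T^{d-1}}2$ triples.

Now fix a pair $(q,L')$ that occurs, so that $m_q(L')\le qe^d$. Each corresponding $L$ gives a distinct subgroup of index $q$ in $A=L'/M$. The number of these subgroups is
$$\frac{|A/qA|-1}{q-1}\le\frac{m_q(L')}{q-1}\le2e^d.$$
Hence there are at most $2e^d|P|\,|\mathsf{VS}(S)|$ triples. Comparing the two counts,
$$|\mathcal B|/|\mathsf{VS}(S)|\le8e^d(2^{10}t)^{d-1}\le(2^{14}t)^{d-1}.\qquad∎$$

*Remark.* The exponent $d-1$ cannot be replaced by $(1+\eta)d$ for any fixed $\eta>0$. Take $S=\operatorname{Min}(A_d)$ and $t=\nu(A_d)=d^{-d/2}e^{O(d)}$. Every member of $\mathsf{VS}(S)$ contains $A_d$ with index at most $2^d/t$. A lattice has at most $m^d$ overlattices of index $m$, as one sees by adjoining one prime factor at a time. So the fraction in Theorem 1 is at least $(t/2^d)^{d+1}=t^{(1+o(1))d}$.

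## 5 Density with Sampled Feedback

Let $\mathcal C_d$ be the set of similarity classes of perfect lattices, of extreme lattices, or of eutactic lattices. Any of the three choices is allowed.

### 5.1 Mass-weighted ensembles

**Theorem 2 (Weighted classes).** *Let $w\ge0$ be a function on $\mathcal C_d$, not identically zero, that depends only on the isometry class of $\operatorname{Min}(L)$. Draw a class with probability proportional to $w(L)/|\operatorname{Aut}(L)|$. Then for $0<t\le t_0$,*
$$\mathbb P\bigl(\Delta(L)\le t\,2^{-d}\bigr)\le(2^{14}t)^{d-1}.$$

*Proof.* Condition on the isometry class of $\operatorname{Min}(L)$, and fix a representative $S$. By Lemma 1, every member of $\mathsf{VS}(S)$ represents a class in $\mathcal C_d$. The finite group $G$ of linear isometries of $S$ acts on $\mathsf{VS}(S)$. Its orbits are exactly the classes that remain after conditioning, and the orbit of $L$ has size $|G|/|\operatorname{Aut}(L)|$. The conditional law is therefore that of the oblivious learner, and Theorem 1 applies. ∎

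**The Voronoi graph.** Its vertices are the perfect forms of minimum 1 on $\mathbb Z^d$. Two are adjacent when the cones generated by their matrices $xx^\top$ share a facet. The graph is connected, and each facet leads to exactly one neighbour (Martinet, 2003, Chapter 7). So $\deg(L)$ depends only on $\operatorname{Min}(L)$.

Let $a(L,L')$ count the neighbours of $L$ in the class of $L'$. Then $a(L,L')/|\operatorname{Aut}(L)|$ is the sum of $1/|\text{stabilizer}|$ over the $GL_d(\mathbb Z)$-orbits of directed edges from the first class to the second. Reversing edges shows that it is symmetric in $L$ and $L'$. Hence the simple random walk on classes has stationary law proportional to $\deg(L)/|\operatorname{Aut}(L)|$, which is covered by Theorem 2.

### 5.2 The uniform ensemble

To remove the weights we must control automorphisms. A lattice can have $2^dd!$ of them, but a dense one cannot.

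**Proposition 2 (Dense lattices have few symmetries).** *There is an absolute constant $C_1>0$ such that, for large $d$, every $L$ with $\nu(L)\ge16^{-d}$ satisfies $|\operatorname{Aut}(L)|\le(\log d)^{C_1d}$.*

*Proof Outline.* An isometry of large prime order splits a sublattice of small index into an orthogonal sum. Many commuting isometries split it into many pieces, which forces low density. This bounds the Sylow subgroups for medium primes, and Minkowski's bound handles the other primes. The full proof is in Appendix C.

We can now prove the main result.

**Theorem 3 (Almost all classes).** *There is an absolute constant $C$ such that, for all large $d$ and all $0<t\le(\log d)^{-C}$,*
$$\bigl|\{L\in\mathcal C_d:\Delta(L)\le t\,2^{-d}\}\bigr|\le t^{d/2}\,|\mathcal C_d|.$$

*Proof.* Take $C=4C_1+60$, so that $t\le t_0$ for large $d$. Put $u=\min(t,16^{-d})$. A volume argument gives $|\operatorname{Min}(L)|\le3^d$. An automorphism is determined by the images of $d$ independent shortest vectors, so $|\operatorname{Aut}(L)|\le3^{d^2}$.

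Use this bound for classes with $\nu\le u$, and Proposition 2 for classes with $u<\nu\le t$. The total mass $\sum_{\mathcal C_d}1/|\operatorname{Aut}(L)|$ is at most $|\mathcal C_d|$. By Theorem 2 with $w=1$, the fraction of classes with $\nu\le t$ is at most
$$(\log d)^{C_1d}(2^{14}t)^{d-1}+3^{d^2}(2^{14}u)^{d-1}.$$
Since $t^{d/2-1}\le t^{d/4}$, the first term is at most $t^{d/2}(2^{14}/\log^{15}d)^d$. The second is at most $u^{d/2}(3/4)^{d^2}2^{18d}$. For large $d$, each is at most $t^{d/2}/2$. ∎

**Corollary 1 (Exponential decay).** *Draw $L$ uniformly from $\mathcal C_d$, or from any ensemble in Theorem 2. With probability tending to one,*
$$2^{-d}(\log d)^{-C}\le\Delta(L)\le2^{-(0.599-o(1))d}.$$
*For every fixed $a>0$, the event $\Delta(L)\le d^{-ad}$ has probability at most $\exp(-(a/2-o(1))\,d^2\log d)$.*

*Proof.* The upper bound holds for all packings (Kabatiansky and Levenshtein, 1978). For the rest, apply Theorems 2 and 3 with $t=(\log d)^{-C}$ and with $t=2^dd^{-ad}$. ∎

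## 6 Discussion

### 6.1 Limitations and Future Work

We settle the type of decay but not its exact rate. The exponent lies between $0.599$ and $1$, and the fitted value $0.84$ is neither proved nor excluded. Proving any value below 1 would improve the Minkowski–Hlawka bound exponentially.

The sampler of Andreanov and Scardicchio selects neighbours through random linear programs. We do not claim that its stationary law is one of those in Theorem 2. Our constants are also too large to say anything about the dimensions they simulated.

### 6.2 Conclusion

The shortest vectors certify local optimality, and a sparse lattice shares its certificate with a great many denser ones. As a result, poor local optima are rare. The Hermite invariant is proportional to $\Delta^{2/d}$. So by Corollary 1, almost every one of its local maxima in high dimension has value at least $0.57$ times the global maximum.

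## Appendix A. Notations and Cited Results

For a lattice $\Gamma$ of any rank, the covolume and the dual $\Gamma^*$ are taken inside its span. The zero lattice has covolume 1. We write
$$\rho_u(\Gamma)=\sum_{x\in\Gamma}e^{-\pi|x|^2/u^2}.$$

**(F1) Ball volumes.** An inscribed cube gives $V_n\ge(2/\sqrt n)^n$ for $n\ge1$. For $d\ge3$, Stirling's formula gives
$$V_d\le(2\pi e/d)^{d/2}\le2\sqrt d\,V_d.$$

**(F2) Dilation** (Banaszczyk, 1993). If $\Gamma$ has rank $k$ and $\lambda\ge1$, then $\rho_{\lambda u}(\Gamma)\le\lambda^k\rho_u(\Gamma)$.

**(F3) Reverse Minkowski theorem** (Regev and Stephens-Davidowitz, 2024). If $\Gamma$ has rank at most $d$ and all its sublattices have covolume at least 1, then $\rho_{1/\tau}(\Gamma)\le3/2$.

**(F4) Finite rational groups** (Minkowski; see Serre, 2007, §1). A subgroup of $GL_d(\mathbb Q)$ of prime power order $p^e$ satisfies
$$e\le\sum_{i\ge0}\left\lfloor\frac d{p^i(p-1)}\right\rfloor.$$
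For odd $p$, it embeds in $(\mathbb Z/p)^m\rtimes S_m$ with $m=\lfloor d/(p-1)\rfloor$.

We also use the estimates $\sum_{p\le x}\log p=O(x)$ of Chebyshev and $\sum_{p\le x}(\log p)/p=\log x+O(1)$ of Mertens.

## Appendix B. Proof of Proposition 1

### B.1 Splitting the lattice

**Lemma 2.** *For every $\sigma>0$ there is a primitive sublattice $\Gamma\subseteq L$ such that, with $Q$ the orthogonal projection of $L$ onto $\Gamma^\perp$,*
$$\rho_{1/(\sigma\tau)}(\Gamma^*)\le\tfrac32\qquad\text{and}\qquad\rho_{\sigma/\tau}(Q)\le\tfrac32.$$

*Proof.* Choose $\Gamma$ to minimize $\operatorname{covol}(\Gamma)/\sigma^{\operatorname{rank}\Gamma}$ over all sublattices, including $0$ and $L$. A minimizer exists because only finitely many sublattices have covolume below a given bound. It is primitive, since saturating a sublattice that is not primitive lowers its covolume.

Let $Q'\subseteq Q$ have rank $j$. Its preimage in $L$ has rank $\operatorname{rank}\Gamma+j$ and covolume $\operatorname{covol}(\Gamma)\operatorname{covol}(Q')$. Minimality gives $\operatorname{covol}(Q')\ge\sigma^j$.

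Let $Y\subseteq\Gamma^*$ be primitive of rank $j$. Then $\Gamma\cap Y^\perp$ has rank $\operatorname{rank}\Gamma-j$ and covolume $\operatorname{covol}(\Gamma)\operatorname{covol}(Y)$. Minimality gives $\operatorname{covol}(Y)\ge\sigma^{-j}$, and the same follows for non-primitive $Y$.

Now apply (F3) to $\sigma\Gamma^*$ and to $\sigma^{-1}Q$. ∎

### B.2 Counting points in a coset

**Lemma 3.** *Let $q>0$ and $s=q\sqrt{2\pi/d}$. Let $\Gamma\subset\mathbb R^d$ have rank $m$ and satisfy $\rho_{2/s}(\Gamma^*)\le2$. Let $w$ be the component of $z\in\mathbb R^d$ orthogonal to $\Gamma$. Then*
$$\bigl|\{x\in z+\Gamma:|x|\le q\}\bigr|\le\frac{64\,e^{d/2}s^m}{\sqrt{m+1}\,\operatorname{covol}(\Gamma)}\,e^{-\pi|w|^2/s^2}.$$

*Proof.* Put $E(x)=\pi|x|^2/s^2$, so that $|x|\le q$ means $E(x)\le d/2$. For real $b$, Poisson summation gives
$$\Theta(b):=\sum_{x\in z+\Gamma}e^{-(1+ib)E(x)}=\frac{s^m\,e^{-(1+ib)E(w)}}{(1+ib)^{m/2}\operatorname{covol}(\Gamma)}\sum_{y\in\Gamma^*}e^{-\pi s^2|y|^2/(1+ib)}\,e^{2\pi i\langle y,z\rangle}.$$
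For $|b|\le1$, the real part of $1/(1+ib)$ is at least $1/2$. So the last sum has modulus at most $\rho_{2/s}(\Gamma^*)\le2$. Moreover,
$$\int_{-1}^1(1+b^2)^{-m/4}\,db\le\int_{-1}^1e^{-mb^2/8}\,db\le\frac8{\sqrt{m+1}}.$$
Therefore
$$\int_{-1}^1|\Theta(b)|\,db\le H:=\frac{16\,s^me^{-E(w)}}{\sqrt{m+1}\,\operatorname{covol}(\Gamma)}.$$

The Fejér kernel
$$F(v)=\int_{-1}^1(1-|b|)e^{-ibv}\,db=\left(\frac{\sin(v/2)}{v/2}\right)^2$$
is nonnegative, and it is at least $1/2$ on $[-1,1]$. For every real $h$,
$$\sum_{x\in z+\Gamma}e^{-E(x)}F(E(x)-h)=\int_{-1}^1(1-|b|)\,e^{ibh}\,\Theta(b)\,db\le H.$$
So at most $2e^hH$ points satisfy $h-1<E(x)\le h$. Summing over $h=d/2,\,d/2-1,\dots$ gives at most $4e^{d/2}H$ points. ∎

### B.3 Counting the lines that fail

The overlattices of index $q$ are the lattices $L+\mathbb Z\,x/q$ with $x\in L\setminus qL$. They correspond bijectively to the lines of $L/qL\cong\mathbb F_q^d$, of which there are at least $q^{d-1}$. Such an overlattice lies in $\mathsf{VS}(S)$ unless it has a vector outside $L$ of length at most 1. This happens exactly when its line is spanned by the class of some $x\in L$ with $|x|\le q$. Call these lines *bad*. We show that at most $q^{d-1}/2$ lines are bad.

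Put $s=q\sqrt{2\pi/d}$ and apply Lemma 2 with $\sigma=s/(2\tau)$. Then $\rho_{2/s}(\Gamma^*)\le3/2$, so Lemma 3 applies to $\Gamma$. Let $k$ be the rank of $Q$. For $w\in Q$, let $n(w)$ count the vectors of $L$ of length at most $q$ that project to $w$. These vectors lie in one coset of $\Gamma$.

By (F1), $e^{d/2}s^d\le2\sqrt d\,V_dq^d$. Also $\operatorname{covol}(L)=\operatorname{covol}(\Gamma)\operatorname{covol}(Q)$. Lemma 3 thus gives
$$n(w)\le128\sqrt{\frac d{d-k+1}}\;\nu(L)\,q^d\,\frac{\operatorname{covol}(Q)}{s^k}\,e^{-\pi|w|^2/s^2}.\tag{1}$$

**Case $k=0$.** The number of bad lines is at most $n(0)\le128\,\nu(L)q^d\le q^{d-1}/4$.

**Case $k=1$.** Let $\ell=\operatorname{covol}(Q)$. Comparison with an integral gives $\sum_{j\ne0}e^{-\pi j^2\ell^2/s^2}\le s/\ell$. So by (1),
$$\sum_{w\ne0}n(w)\le128\,\nu(L)q^d\le q^{d-1}/4.$$
Vectors with $w=0$ lie in $\Gamma$. They span at most $(q^{d-1}-1)/(q-1)\le q^{d-1}/4$ lines. Together there are at most $q^{d-1}/2$ bad lines.

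**Case $k\ge2$.** The projection of $S$ spans $\Gamma^\perp$ and consists of vectors of $Q$ of length at most 1. Hence $\operatorname{covol}(Q)\le1$. Since $128\,\nu(L)\le1$ and $q/s\le\sqrt d$, inequality (1) yields
$$n(w)\le q^{d-k}\,d^k\,e^{-\pi|w|^2/s^2}.$$
On the other hand, a coset of $\Gamma$ meets at most $q^{d-k}$ classes modulo $qL$. Using $\min(1,X)\le X^{1/\log d}$, the number of bad lines is at most
$$q^{d-k}\sum_{w\in Q}\min\bigl(1,\;d^ke^{-\pi|w|^2/s^2}\bigr)\le q^{d-k}\,e^k\,\rho_{s\sqrt{\log d}}(Q).$$
We have $s\sqrt{\log d}=\lambda\sigma/\tau$ with $\lambda=2\tau^2\sqrt{\log d}$. By (F2) and Lemma 2, the last expression is at most $\frac32q^d(e\lambda/q)^k$. Finally, $q\ge q_0\ge3(e\lambda)^2$ and $k\ge2$, so
$$\tfrac32\,q^d(e\lambda/q)^k\le\tfrac32\,q^{d-2}(e\lambda)^2\le q^{d-1}/2.$$
This completes the proof of Proposition 1. ∎

## Appendix C. Proof of Proposition 2

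**Lemma 4.** *Let $p$ be prime, and let $g$ be an isometry of a rank-$n$ lattice $\Gamma$ with $g^p=1$. Let $W$ be its fixed space in the span of $\Gamma$. Then $(\Gamma\cap W)\oplus(\Gamma\cap W^\perp)$ has index at most $p^{n/(p-1)}$ in $\Gamma$.*

*Proof.* Let $\Gamma'$ be the projection of $\Gamma$ onto $W^\perp$. The index in question equals $[\Gamma':\Gamma\cap W^\perp]$. We have $(g-1)\Gamma'=(g-1)\Gamma\subseteq\Gamma\cap W^\perp$. So the index is at most $|\det(g-1)|$, computed on $W^\perp$. There the characteristic polynomial of $g$ is a power of $1+X+\dots+X^{p-1}$. This determinant is therefore $p^{\dim W^\perp/(p-1)}$. ∎

*Proof of Proposition 2.* Write $|\operatorname{Aut}(L)|=\prod_pp^{e_p}$. We must show that $\sum_pe_p\log p=O(d\log\log d)$.

By (F4), $e_p\le4d/p$, and $e_p=0$ for $p>d+1$. By Mertens' estimate, the primes $p\le\log^2d$ contribute $O(d\log\log d)$, and the primes $p>d/e$ contribute $O(d)$.

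Fix a prime with $\log^2d<p\le d/e$. The exponent of $p$ in $m!$ is at most $m/(p-1)$. So by (F4), $\operatorname{Aut}(L)$ has a subgroup $A\cong(\mathbb Z/p)^r$ with
$$e_p-\frac d{(p-1)^2}\le r\le d.\tag{2}$$
We claim that
$$r\le2+O\!\left(\frac d{p\log(d/p)}\right).\tag{3}$$

Assume $r\ge3$. Since $A$ acts faithfully, $r$ independent characters $\chi_1,\dots,\chi_r$ of $A$ occur in $\mathbb C^d$. Put $k=\lceil\log_2r\rceil$. By independence, there are $g_1,\dots,g_k\in A$ such that $\chi_i(g_j)=1$ exactly when the $j$-th binary digit of $i-1$ is zero.

Apply Lemma 4 with $g_1$, then with $g_2$ on each resulting summand, and so on. All summands are $A$-invariant because $A$ is abelian. We obtain a sublattice of $L$, of index at most $p^{kd/(p-1)}$, that is an orthogonal sum of nonzero lattices. Call their ranks $n_1,n_2,\dots$.

The characters $\chi_i$ occur in $r$ distinct summands. Each of these summands has rank at least $p-1$, because it also carries the Galois conjugates of its character.

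Every summand has minimal length at least 1. By (F1), a summand of rank $n$ therefore has covolume at least $2^{-n}V_n\ge n^{-n/2}$. The hypothesis and (F1) give $\operatorname{covol}(L)\le16^d(2\pi e/d)^{d/2}$. Hence
$$\prod_jn_j^{-n_j/2}\le p^{kd/(p-1)}\,16^d\,(2\pi e/d)^{d/2}.$$
Take logarithms, using $\sum_jn_j=d$, $k\log p=O(\log^2d)$ and $p>\log^2d$. This gives
$$\sum_jn_j\log(d/n_j)=O(d).$$
All terms are nonnegative. The function $n\log(d/n)$ increases on $(0,d/e]$, and at most two of the $n_j$ exceed $d/e$. So the sum is at least $(r-2)(p-1)\log(d/p)$, which proves (3).

By (2) and (3), the primes $\log^2d<p\le d/e$ contribute at most
$$\sum_{p\le d}2\log p+\sum_p\frac{d\log p}{(p-1)^2}+O(d)\sum_{p\le d/e}\frac{\log p}{p\log(d/p)}.$$
The first two sums are $O(d)$. Split the third into the ranges $de^{-j-1}<p\le de^{-j}$, for integers $1\le j\le\log d$. By Mertens' estimate the $j$-th range contributes $O(1/j)$, so this sum is $O(\log\log d)$. Altogether $\log|\operatorname{Aut}(L)|=O(d\log\log d)$. ∎
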